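\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pp}{\operatorname{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\bf On the effect of discrete predictors on the expected test error of least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the expected test error of minimum norm least squares with $n$ observations and $d$ discrete predictors. For Gaussian predictors, a classical formula gives this error and is finite whenever $|n-d|\ge2$. We take the entries of the design to be independent, identically distributed and standardized, with finitely many values that are integer multiples of a common number. Writing $N=\max(n,d)$, we prove that the Gaussian formula is asymptotically correct when $|n-d|\ge C\log N$. If the values are not all equally likely, as for Hardy--Weinberg genotypes, we also prove that the expected test error is $N^{\Theta(N)}$ when $|n-d|\le c\log N$. The double descent peak then has logarithmic width, with explicit constants $c$ and $C$, and its height is due to very rare designs. For equally likely values, we obtain such a lower bound only for moments of order greater than one. The main tool is a tail bound for the smallest nonzero singular value of a rectangular matrix with independent bounded integer entries. It has no additive error term, and the constant in its exponent is optimal.
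\end{abstract}

\noindent{\it Keywords:} Double descent; Genotypes; Ill-conditioning; Interpolation; Smallest singular value; Universality.

\section{Introduction}

The test error of least squares rises as the number of predictors $d$ approaches the sample size $n$, and falls again beyond it. This is the double descent of Belkin et al.\ (2019). For Gaussian predictors the expected test error is known exactly (Breiman and Freedman 1983; Belkin, Hsu and Xu 2020). It is infinite at the three points $|n-d|\le1$, and elsewhere its variance term is proportional to $\min(n,d)/(|n-d|-1)$.

Ullah and Welsh (2024) use this formula to study the addition of noise predictors, and attribute the peak to the conditioning of the design. Their theory is Gaussian, whereas their application uses genotypes, which take at most three values. This raises the question of whether the formula describes discrete predictors at all. A discrete design can be exactly singular, which does the minimum norm estimator little harm. It can also be nearly singular, with a nonzero singular value of about $n^{-n/2}$. The expectation depends on how often the second event occurs.

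We show that, for the discrete laws described below, the formula holds at a logarithmic distance from the interpolation point. When the law is not uniform, it fails by a superexponential factor at a smaller logarithmic distance.

\subsection{Our setting}

We call a distribution a \emph{lattice law} if it has mean zero, variance one and finitely many values, all of which are integer multiples of one real number. Standardized binary variables and standardized $\mathrm{Binomial}(2,q)$ genotypes with rational frequencies are examples. If the values have probabilities $p_1,\ldots,p_J$, put
\begin{equation}\label{eq:ent}
h=-\log\max_i p_i,\qquad H=-\sum_i p_i\log p_i,\qquad \kappa=\frac12\Big(1-\frac hH\Big).
\end{equation}
Then $0\le\kappa<1/2$, and $\kappa=0$ exactly when the law is uniform on its values.

Let the predictors $x_{ij}$ be independent with a fixed lattice law, and let
\[
y_i=\sum_{j\le d_0}x_{ij}\beta_{0j}+e_i,\qquad i=1,\ldots,n.
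\]
The errors are independent of each other and of the predictors, with mean zero and fixed variance $\sigma^2>0$. Predictors with $j>d_0$ are noise. We fit the first $d$ predictors, which form the $n\times d$ matrix $X$, by $\hat\beta=X^+y$, where $X^+$ is the Moore--Penrose inverse. This is sequence I of Ullah and Welsh (2024), with a lattice law in place of the normal law. The expected test error $R$ is the mean squared error at an independent observation, averaged over the training data.

Throughout,
\[
N=\max(n,d),\qquad m=\min(n,d),\qquad k=|n-d|.
\]
Limits are taken as $N\to\infty$, with $\|\beta_0\|$ bounded. We write $s_+(A)$ for the smallest nonzero singular value of $A$, with $s_+(0)=\infty$.

\subsection{Our results}

We establish two sets of results. In both, $\delta>0$ is fixed and arbitrary.

1) For every lattice law, the ratio of $R$ to the Gaussian formula tends to one if $hk\ge(1+\delta)\log N$. No other relation between $n$ and $d$ is needed. The reason is the bound
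\begin{equation}\label{eq:intro}
\Pp\{s_+(X)\le\varepsilon\}\le\varepsilon^{(2-o(1))hk/\log N},\qquad 0<\varepsilon\le e^{-N/\log N},
\end{equation}
which holds once $X$ is scaled to have integer entries.

Hastie et al.\ (2022) obtain the Gaussian limit under moment conditions, for the risk conditional on the design and with $d/n$ bounded away from one. Such a limit does not control the expectation. Indeed, we show that the expectation can be arbitrarily large for binary predictors if the lattice condition is dropped. Mourtada (2022) bounds the expectation under a small-ball condition that excludes discrete laws. Rudelson and Vershynin (2009) bound the smallest singular value for discrete laws, with an additive term $e^{-cN}$. For square matrices this term has been sharpened by Tikhomirov (2020), Hu, Song and Wu (2026) and Gong (2026). These bounds count singular matrices, so they cannot fall below $e^{-O(N)}$, whereas $s_+^{-2}$ can be as large as $N^{N-o(N)}$. Bound \eqref{eq:intro} separates near singularity from exact singularity.

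2) For every non-uniform lattice law, $R=N^{\Theta(N)}$ if $hk\le(\kappa-\delta)\log N$. In particular, the Gaussian formula fails at every fixed distance from the interpolation point. The reason is that a square lattice design has $s_+\le N^{-N/2+o(N)}$ with probability at least $N^{-(1-\kappa)N-o(N)}$.

Holzm\"uller (2021) gives a lower bound of order $m/(k+1)$ for designs that have full rank almost surely. Our bound is of a different order and has an arithmetic cause. Alon and Vu (1997) constructed binary matrices whose inverses have entries of size $N^{N/2-o(N)}$. A single such matrix, even with all its row and column permutations, has probability $e^{-\Theta(N^2)}$, which is too small to affect $R$. We show that these matrices have total probability $N^{-O(N)}$. The same construction shows that the constant $2$ in \eqref{eq:intro} is optimal.

\bigskip
Together, the results determine the order of the width of the peak for every non-uniform lattice law. They leave a gap between the constants $\kappa$ and $1$. For uniform laws, including random signs, we prove superexponential growth only for moments of order greater than one.

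Section \ref{sec:theory} states the theorems and explains why they hold. Section \ref{sec:app} evaluates the constants for genotypes, and Section \ref{sec:disc} contains a discussion. Complete proofs are in the Supplementary Material at the end of the paper.

\section{Theoretical results}\label{sec:theory}

\subsection{The test error}

Let $\beta\in\R^d$ contain the true coefficients of the fitted predictors. Let $\tau^2$ be $\sigma^2$ plus the sum of squares of the omitted coefficients, and put $V=\|X^+\|_F^2$. Given $X$, the vector $y-X\beta$ has mean zero and covariance $\tau^2I_n$. Hence
\begin{equation}\label{eq:R}
R=\tau^2(1+\E V)+\E\|(I_d-X^+X)\beta\|^2 .
\end{equation}
For Gaussian predictors and $k\ge2$, this equals
\[
R_G=\tau^2\Big(1+\frac{m}{k-1}\Big)+\|\beta\|^2\Big(1-\frac md\Big).
\]

\begin{thrm}\label{thm:main}
Fix a lattice law and $\delta>0$, and let $N\to\infty$ in the setting of Section 1.1.
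\begin{enumerate}
\item[(i)] If $hk\ge(1+\delta)\log N$, then $R/R_G\to1$.
\item[(ii)] If the law is not uniform and $hk\le(\kappa-\delta)\log N$, then
\[
N^{(\delta-o(1))N}\le R\le N^{(1+o(1))N}.
\]
\end{enumerate}
\end{thrm}

The lower bound also holds when noise observations are included, as in sequence II of Ullah and Welsh (2024). Suppose that all but the first $n_0\ge1$ responses are replaced by zero. As the rows are exchangeable, the remaining errors contribute $\sigma^2(n_0/n)\E V$ to the test error, and the next theorem applies with $\alpha=1$.

\begin{thrm}\label{thm:mom}
Fix a lattice law, $\alpha\ge1$ and $\delta>0$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] If $hk\ge(\alpha+\delta)\log N$, then $\E|kV/m-1|^\alpha\to0$.
\item[(ii)] If $hk\le(\alpha-1+\kappa-\delta)\log N$, then $\E V^\alpha\ge N^{(\delta-o(1))N}$.
\end{enumerate}
\end{thrm}

Thus each additional moment requires about $h^{-1}\log N$ further rows or columns. For $\alpha>1$, the window in (ii) has logarithmic width for every lattice law, uniform or not.

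\subsection{Why the Gaussian formula holds outside the window}

The following bound does not require the entries to be centred or identically distributed.

\begin{thrm}\label{thm:upper}
Fix an integer $B\ge1$, $h>0$ and $0<\delta<1$. For all large $N$ and all $1\le k<N$, the following holds. Let $X$ be an $N\times(N-k)$ matrix of independent integers in $[-B,B]$, none of which takes any value with probability above $e^{-h}$. Then
\[
\Pp\{s_+(X)\le\varepsilon\}\le\varepsilon^{(2-\delta)hk/\log N}\qquad\mbox{for all }0<\varepsilon\le e^{-N/\log N}.
\]
\end{thrm}

To see the idea, let $v$ be a unit vector in the row space with $\|Xv\|\le\varepsilon$. The numbers $v^Tz$, for integer vectors $z$ with entries of average size $\sqrt N$, fill $[0,1]$ at a resolution of about $\varepsilon$. This requires about $2\log(1/\varepsilon)/\log N$ coordinates of $v$ that satisfy no approximate relation with small integer coefficients. Each of the $k$ surplus rows must then take prescribed values in those coordinates. It is essential that $v$ lies in the row space, and this is how exactly singular matrices are excluded.

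\subsection{Why the peak is wide}

If $X$ has integer entries in $[-B,B]$, the product of its nonzero squared singular values is a positive integer. The arithmetic--geometric mean inequality therefore gives
\begin{equation}\label{eq:floor}
s_+(X)^{-2}\le(1+\|X\|_F^2/N)^N\le(1+B^2N)^N .
\end{equation}
Values close to this extreme occur often enough to matter.

\begin{thrm}\label{thm:lower}
Let $X$ be an $(N-k)\times N$ matrix of independent entries with a fixed nondegenerate distribution on finitely many integers, and define $h$ and $\kappa$ by \eqref{eq:ent}. If $0\le k=o(N)$, then for every $\delta>0$ and all large $N$,
\[
\Pp\{s_+(X)\le N^{-(1/2-\delta)N}\}\ge e^{-hkN}N^{-(1-\kappa+\delta)N}.
\]
\end{thrm}

When $k/\log N\to\infty$ and $k=o(N)$, the right side is $e^{-(1+o(1))hkN}$. Hence the constant $2$ in Theorem \ref{thm:upper} cannot be increased.

The construction starts from a random matrix with one more column than it has rows. With probability bounded away from zero, it can be completed to a matrix of determinant $\pm1$ by one integer row with entries of size about $\sqrt N$. We encode this row as a weighted sum of about $(\log N)/(2H)$ admissible rows, which has probability about $N^{-N/2}$. The weights are enforced by about the same number of nearly constant columns, which has probability about $N^{-hN/(2H)}$. The resulting value of $V$ is about $N^N$, and the product of these three factors is $N^{\kappa N}$. Each surplus column costs a further factor $e^{-hN}$.

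\subsection{The role of the lattice condition}

Boundedness and finite support alone do not give Theorem \ref{thm:main}(i), even far from the interpolation point.

\begin{prop}\label{prop:baire}
Let $(n_l,d_l)$ be any sequence with $\min(n_l,d_l)\to\infty$, and let $\omega_l$ be any real numbers. There is a dense set of $q\in(0,1)$ such that, for independent standardized $\mathrm{Bernoulli}(q)$ entries, $\E V>\omega_l$ at $(n_l,d_l)$ for infinitely many $l$.
\end{prop}

\section{Application to genotypes}\label{sec:app}

Under Hardy--Weinberg equilibrium, a genotype with allele frequency $q$ is $\mathrm{Binomial}(2,q)$, which is never uniform. For independent markers with a common rational frequency, standardized by their population mean and variance, both parts of Theorem \ref{thm:main} apply. The table gives the resulting asymptotic ranges.

\begin{center}
\begin{tabular}{ccccc}
\hline
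$q$ & $h$ & $H$ & $R=N^{\Theta(N)}$ if & $R/R_G\to1$ if\\
\hline
0.50 & 0.693 & 1.040 & $k\le0.24\log N$ & $k\ge1.45\log N$\\
0.10 & 0.211 & 0.525 & $k\le1.42\log N$ & $k\ge4.75\log N$\\
0.05 & 0.103 & 0.331 & $k\le3.36\log N$ & $k\ge9.75\log N$\\
0.01 & 0.020 & 0.098 & $k\le19.7\log N$ & $k\ge49.8\log N$\\
\hline
\end{tabular}
\end{center}

Rare alleles widen the peak. As $q\to0$, the two coefficients of $\log N$ are asymptotic to $1/(4q)$ and $1/(2q)$. Real markers have unequal frequencies and are in linkage disequilibrium. Theorem \ref{thm:upper} allows unequal frequencies for the integer genotype matrix, but none of our results allows dependence between markers.

\section{Discussion}\label{sec:disc}

For non-uniform lattice predictors, the three infinite values on the Gaussian curve are replaced by a window of order $\log N$ on which the expected test error is finite but superexponential. Outside a window of the same order, the Gaussian formula is asymptotically correct.

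The designs that produce the peak are too rare to appear in simulations. Our proof shows that $kV/m\to1$ in probability whenever $k\to\infty$, even inside the window. An average over simulated training sets can therefore agree with the Gaussian formula while being far from the expectation it is meant to estimate. A very small amount of shrinkage removes this discrepancy. For example, with ridge parameter $N^{-2}$, the expected variance factor is $(1+o(1))m/k$ whenever $k\to\infty$; see Section S3.

We conjecture that the edge of the window is at $hk=\frac12\log N$ for every lattice law. For square matrices this would require the probability in Theorem \ref{thm:lower} to be about $N^{-N/2}$, which is close to a conjecture on nonzero values of the determinant recorded by Vu (2021). Whether the expected test error is superexponential for random signs remains open.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
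\end{center}

Constants $c,C>0$ depend only on the law and on the other fixed parameters. We use four published results, stated for independent, identically distributed, bounded and nondegenerate entries.

\begin{description}
\item[(HW)] If $x$ has standardized entries and $P$ is a fixed orthogonal projection of rank $j$, then $\Pp(|\,\|Px\|^2-j|>u)\le2e^{-cu^2/j}$ for $0<u\le j$. This is the Hanson--Wright inequality (Rudelson and Vershynin 2013).

\item[(RV)] Let $x\in\R^N$ have standardized entries, and let $F$ be the span of $N-j$ independent copies of $x$, where $0<j<c_0N$ for a constant $c_0\in(0,1)$. Then $\Pp\{\operatorname{dist}(x,F)<t\sqrt j\}\le(Ct)^j+e^{-cN}$ for all $t>0$ (Rudelson and Vershynin 2009, Theorem 4.1).

\item[(TV)] With probability tending to one, all singular values of a $b\times b$ matrix are at least $b^{-C}$. The entries need not be centred (Tao and Vu 2008, Theorem 2.1).

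\item[(NW)] Suppose the entries are integers whose law is not concentrated on one residue class modulo any prime. Then a $b\times(b+1)$ matrix maps $\Z^{b+1}$ onto $\Z^b$ with probability tending to $\prod_{j\ge2}\zeta(j)^{-1}>0.43$ (Nguyen and Wood 2022, Theorem 1.1). Surjectivity means that the maximal minors have greatest common divisor one.
\end{description}

\subsection*{S1\quad Proof of Theorem \ref{thm:upper}}

The use of coordinates with no small relations comes from inverse Littlewood--Offord theory (Tao and Vu 2009). Step 3 below adapts the support reduction of Eisenbrand and Shmonin (2006).

\begin{lem}\label{lem:slab}
Fix $B$, $h$ and $\delta$ as in Theorem \ref{thm:upper}. Let $N$ be large and $0<\varepsilon\le e^{-N/\log N}$. Let $Y$ be a fixed matrix with at most $N$ rows, $m\le N$ columns and integer entries in $[-B,B]$. Let $v$ be a unit vector in its row space with $\|Yv\|\le\varepsilon$. If $x\in\Z^m$ has independent entries as in Theorem \ref{thm:upper}, then
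\[
\rho:=\Pp(|x^Tv|\le\sqrt N\varepsilon)\le\varepsilon^{(2-\delta)h/\log N}.
\]
\end{lem}

\begin{proof}
Put $\eta=\sqrt N\varepsilon$ and $L=(2-\delta)\log(1/\varepsilon)/\log N$, so that $L\ge N/\log^2N$. Suppose that $\rho>e^{-hL}$. Call a nonzero $t\in\Z^m$ a \emph{relation} if $|t^Tv|\le2\eta$.

\emph{Step 1: large sets of coordinates support relations.} We claim that, for a constant $C_0\ge1$,
\begin{enumerate}
\item[(a)] every set $S$ with $|S|>L$ supports a relation with $\|t\|_\infty\le2B$;
\item[(b)] every set $S$ with $|S|>C_0L$ supports a relation with $\|t\|_\infty\le1$.
\end{enumerate}
If (a) fails for $S$, condition on the coordinates outside $S$. At most one value of $x_S$ gives $|x^Tv|\le\eta$. Hence $\rho\le e^{-h|S|}$, a contradiction.

For (b), note that the two most likely values of each coordinate both have probability at least $\theta=(1-e^{-h})/(2B)$. Their absolute difference is the same integer $g\ge1$ on some $S'\subseteq S$ with $|S'|\ge|S|/(2B)$. Generate each coordinate in $S'$ by using, with probability $2\theta$, a fair coin to choose between these two values, and otherwise the residual law. Condition on the set $S''$ where a coin is used and on all other coordinates. Two outcomes with $|x^Tv|\le\eta$ would differ by $g$ times a relation with entries in $\{0,\pm1\}$. If there is no such relation, then
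\[
\rho\le\E2^{-|S''|}=(1-\theta)^{|S'|}.
\]
This proves (b) for a large enough $C_0$.

\emph{Step 2: integer vectors approximate every point of $[0,1]$.} Let $u\in[0,1]$ and write $uv=Y^T\lambda$. Round the coordinates of $\lambda$ independently to neighbouring integers, preserving their means. Call the result $\lambda'$ and put $z=Y^T\lambda'\in\Z^m$. Then $\E\|z-uv\|^2\le B^2N^2/4$, while always
\[
|v^Tz-u|=|(\lambda'-\lambda)^TYv|\le\eta .
\]
So there is a $z\in\Z^m$ with $\|z\|_1\le2BN^{3/2}$ and $|v^Tz-u|\le\eta$.

\emph{Step 3: reducing the support.} For an integer $K\ge1$, let $S=\{j:|z_j|\ge K\}$. Suppose that $S$ supports a relation $t$ with $\|t\|_\infty\le K$. Choose its sign so that $\sum_j\operatorname{sign}(z_j)t_j\le0$, and add $t$ to $z$ repeatedly until a coordinate leaves $S$. At each step $|z_j|$ changes by $\operatorname{sign}(z_j)t_j$. Thus $\|z\|_1$ does not increase, and some fixed coordinate decreases in absolute value by at least one. The round ends within $\|z\|_1$ steps, and no coordinate enters $S$. There can be at most $N$ rounds, and each step changes $v^Tz$ by at most $2\eta$.

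Apply this procedure with $K=2B$, using (a). The result is $z'+z''$, where $z'$ has at most $L$ nonzero entries, $\|z'\|_1\le2BN^{3/2}$ and $\|z''\|_\infty<2B$. Then apply it to $z''$ with $K=1$, using (b). This replaces $z''$ by a vector $z'''$ with at most $C_0L$ nonzero entries and $\|z'''\|_1\le2BN$. For large $N$, the accumulated error satisfies
\begin{equation}\label{eq:dense}
|v^T(z'+z''')-u|\le N^4\varepsilon .
\end{equation}

\emph{Step 4: counting.} For $1\le j\le N\le W$, the number of vectors in $\Z^m$ with at most $j$ nonzero entries and $\ell_1$ norm at most $W$ is at most
\[
\sum_{i\le j}2^i\binom Ni\binom{\lfloor W\rfloor}i\le(2e^2NW/j^2)^j .
\]
It is therefore at most $\{2e^2(W/N)\log^4N\}^j$ for every $j\ge N/\log^2N$, including $j>N$. Hence the number of possible pairs $(z',z''')$ is at most
\[
(C\sqrt N\log^4N)^L(C\log^4N)^{C_0L}=N^{(1/2+o(1))L}=\varepsilon^{-(1-\delta/2+o(1))}.
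\]
As \eqref{eq:dense} can be achieved for every $u\in[0,1]$, this number is also at least $1/(2N^4\varepsilon)=\varepsilon^{-1+o(1)}$. Both $o(1)$ terms are uniform in $\varepsilon$, so we have a contradiction for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose that $s_+(X)\le\varepsilon$, and let $r\le N-k$ be the rank of $X$. Choose a set $I$ of $r$ rows that spans a parallelepiped of maximal volume. By Cramer's rule, every row of $X$ is a combination of the rows of $X_I$ with coefficients in $[-1,1]$. The two matrices have the same row space, so $s_+(X_I)\le\varepsilon$. Select, as a function of $X_I$ alone, a unit vector $v$ in its row space with $\|X_Iv\|\le\varepsilon$. Every row $x_i$ then satisfies $|x_i^Tv|\le\sqrt N\varepsilon$.

For a fixed $I$, the rows outside $I$ are independent of each other and of $X_I$. Apply Lemma \ref{lem:slab} with $\delta/2$ in place of $\delta$, and put $\rho_0=\varepsilon^{(2-\delta/2)h/\log N}$. A union bound over $I$ gives
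\[
\Pp\{s_+(X)\le\varepsilon\}\le\sum_{j\ge k}\binom Nj\rho_0^j\le(2N\rho_0)^k .
\]
For large $N$ we have $2N\le\varepsilon^{-\delta h/(2\log N)}$, which justifies the last inequality and completes the proof.
\end{proof}

\subsection*{S2\quad Proof of Theorem \ref{thm:lower}}

In the next two lemmas, $\xi$ has a nondegenerate law on finitely many integers. Its values include zero and have greatest common divisor one, and its entropy is $H$.

\begin{lem}\label{lem:complete}
Let $A$ be a $b\times(b+1)$ matrix of independent copies of $\xi$. For large $b$, the following holds with probability at least $0.4$. The kernel of $A$ is spanned by an integer vector $a$ with $\|a\|\ge b^{b/2}C^{-b}$. Moreover, every integer $u$ with $|u|\le\|a\|$ equals $a^Tz$ for some $z\in\Z^{b+1}$ with $\|z\|_\infty\le C\sqrt{b\log b}$.
\end{lem}

\begin{proof}
Let $a$ be the vector of signed maximal minors. By (NW), with probability above $0.43$ for large $b$, $A$ has rank $b$ and the entries of $a$ are coprime.

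By the Cauchy--Binet formula, $\|a\|$ is the product of the distances from each row to the span of the preceding rows. For row $i$, adjoin the vector of ones to that span, which removes the mean, and apply (HW). With probability $1-o(1)$, the squared distance is at least $c(b+1-i)$ for all $i$ with $b+1-i\ge\log^2b$. By (TV), applied to the first $b$ columns, all remaining distances are at least $b^{-C}$ with probability $1-o(1)$. Multiplying gives the bound on $\|a\|$.

By coprimality, there is an integer vector $z_0$ with $a^Tz_0=u$. Write $z_0=ua/\|a\|^2+A^T\lambda$. Round $\lambda$ randomly to $\lambda'$ as in Lemma \ref{lem:slab}, and put $z=z_0-A^T\lambda'$. Then $a^Tz=u$. Each coordinate of $A^T(\lambda-\lambda')$ is a sum of $b$ independent, bounded, centred terms. Hoeffding's inequality and a union bound give the bound on $\|z\|_\infty$ for some rounding.
\end{proof}

Call $w\in\R^T$ \emph{rigid} if $w_1=1$ and $w$ spans the solution space of a system of equations of the form $\sum_{i\in S}w_i=0$. Equivalently, $w_1=1$ and $w$ spans the left kernel of a $T\times(T-1)$ matrix of zeros and ones. Shah (2022) used subset sums of such kernel vectors to prescribe determinants. We need weights that represent integers at the entropy rate of $\xi$.

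\begin{lem}\label{lem:code}
Fix $\delta>0$. For all large $M$, there is a rigid $w\in\R^T$ with $T\le(1+\delta)H^{-1}\log M$ such that, for independent copies $\xi_i$ of $\xi$,
\[
\Pp\Big(\sum_{i\le T}w_i\xi_i=z\Big)\ge M^{-1-\delta}\qquad\mbox{for every integer }z\mbox{ with }|z|\le M .
\]
\end{lem}

\begin{proof}
We start from $w=(1)$ and append coordinates while preserving rigidity. The \emph{cost} of an operation is the number of coordinates appended. The negative of a sum of existing coordinates costs one. Consequently, copying, adding and doubling each cost $O(1)$. So does multiplication by a fixed rational number: to divide $x$ by $j$, introduce an unknown and its copies, and require $j$ of them to cancel $-x$. Fix a small $\delta_1>0$ and a nonzero value $\xi_*$ of $\xi$.

\emph{Step 1: a cheap multiplication.} We claim that there are arbitrarily large primes $Q$ for which $Qx$ can be appended, given a coordinate $x$, at cost at most $\delta_1\log Q$.

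Apply Lemma \ref{lem:complete} to the uniform law on $\{0,1\}$, with a large constant $b$. Fix one resulting pair $A,a$ and a prime $Q\in[\|a\|/2,\|a\|]$. There are integer vectors $z,z'$ with entries bounded by $b$ such that $a^Tz=1$ and $a^Tz'=Q$. Introduce $b+1$ unknowns $f$ and the equations $Af=0$, so that $f=\lambda a$ for a scalar $\lambda$. Horner's rule, applied to the binary digits of $z$ and $z'$, produces $z^Tf=\lambda$ and $z'^Tf=Q\lambda$ at cost $O(\log b)$. The equation $x+(-\lambda)=0$ restores rigidity. The total cost is $b+O(\log b)$, whereas $\log Q\ge(b/3)\log b$. This proves the claim.

Fix such a $Q$ larger than all differences between values of $\xi$. Let $D=Q^s$ be the least power of $Q$ that is at least $M$. Append $Q,Q^2,\ldots,Q^s$, at total cost at most $\delta_1\log D$.

\emph{Step 2: covering a third of the residues modulo $D$.} Let $t=\lceil(1+\delta_1)H^{-1}\log D\rceil$. A typical type class contains $e^{(H+o(1))t}$ words of length $t$, each of probability $e^{-(H+o(1))t}$. Greedy selection gives $D$ of these words with pairwise Hamming distances at least $\gamma t$, for some $\gamma=\gamma(\delta_1)>0$.

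With independent fair bits $u_{il}$, append the $t$ weights $g_i=-\sum_{l=0}^{s-1}u_{il}Q^l$, at cost $t$. For distinct selected words $x,x'$, the sums $\Delta_l=\sum_i(x_i-x_i')u_{il}$ are independent. By Fourier inversion on $\Z/Q\Z$, each takes any given residue with probability at most $Q^{-1}+\cos(\pi/Q)^{\gamma t}$. The congruence $g^Tx\equiv g^Tx'\pmod D$ determines $\Delta_l$ modulo $Q$ from $\Delta_0,\ldots,\Delta_{l-1}$. Since $s=O(t)$, its probability is at most
\[
D^{-1}\{1+Q\cos(\pi/Q)^{\gamma t}\}^s\le2/D
\]
for large $M$. Fix the bits so that at most $3D$ ordered pairs of words, including equal pairs, are congruent. By the Cauchy--Schwarz inequality, the values $g^Tx$ cover at least $D/3$ residues.

\emph{Step 3: covering all residues.} We use the translation argument of Erd\H{o}s and R\'enyi (1965). Let $U$ be the set of uncovered residues. A new weight $g'$, used with digit $0$ or $\xi_*$, leaves only $U\cap(U+\xi_*g')$ uncovered. As $\xi_*$ is invertible modulo $D$, the average size of this set over $0\le g'<D$ is $|U|^2/D$. A suitable $g'$ therefore at least squares the uncovered fraction, and $O(\log t)$ such weights cover every residue. Each is a sum of at most $Q-1$ subset sums of powers of $Q$, and so costs $O(1)$.

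\emph{Step 4: removing the multiple of $D$.} Each integer $|z|\le M$ is now represented up to an error $jD$, where $j$ is an integer with $|j|\le Ct$. Append the weights $\pm2^lD/\xi_*$ for $1\le2^l\le Ct$, at cost $O(\log t)$. Digits $0$ and $\xi_*$ on these weights cancel the error. Give digit $0$ to every remaining coordinate.

We have $T-t\le\delta_1\log D+O(\log t)$ and $\log D=\log M+O(1)$. Each representation has probability at least $e^{-(H+o(1))t}p_{\min}^{T-t}$, where $p_{\min}$ is the smallest probability of a value of $\xi$. Taking $\delta_1$ small proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write the entries of $X$ as $x_0+g\xi$. Here $x_0$ is a most likely value and $g$ is the greatest common divisor of the differences between values. Then $\xi$ satisfies the conditions above, and $\Pp(\xi=0)=e^{-h}$.

Require $\xi=0$ throughout the last row and the last column, an event of probability at least $e^{-2hN}$. Subtract the last row from the other rows, and then the last column from the other columns. This turns $X$ into $\operatorname{diag}(gY,x_0)$, where $Y$ is an $(m-1)\times(N-1)$ matrix of independent copies of $\xi$ and $m=N-k$. Both operations have inverses of norm at most $2\sqrt N$, so $s_+(X)\le4Ng\,s_+(Y)$.

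Fix a small $\delta_2>0$. Take $w$ from Lemma \ref{lem:code}, with $\delta_2$ in place of $\delta$ and $M=C\sqrt{N\log N}$, where $C$ is as in Lemma \ref{lem:complete}. Let $G$ be a $T\times(T-1)$ matrix of zeros and ones whose left kernel is spanned by $w$. Put $b=m-1-T=(1-o(1))N$, and require
\[
Y=\begin{pmatrix}A&0&0\\ Z&\xi_*G&0\end{pmatrix}.
\]
The row blocks have sizes $b$ and $T$, and the column blocks have sizes $b+1$, $T-1$ and $k$. We also require that $A$ satisfies the conclusion of Lemma \ref{lem:complete} and that $Z^Tw=z$. Here $z$ is chosen as a function of $A$, with $a^Tz=1$ and $\|z\|_\infty\le M$.

Given $A$, the columns of $Z$ are independent. All the requirements therefore hold with probability at least
\[
0.4\,e^{-h(2+k+T)N}p_{\min}^{T^2}M^{-(1+\delta_2)N}
\ge e^{-hkN}N^{-\{(1+\delta_2)(1+h/H)/2+o(1)\}N}.
\]
Since $(1+h/H)/2=1-\kappa$, this is the stated probability for small $\delta_2$.

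On this event $Y$ has full row rank. Indeed, a left null vector must have the form $(u,\lambda w)$ with $A^Tu+\lambda z=0$. Multiplying by $a^T$ gives $\lambda=0$, and then $u=0$. On the other hand, $z=a/\|a\|^2+A^Tu$ for some $u$. The vector $(-u,w)$ has norm at least one, and $Y^T$ maps it to $(a/\|a\|^2,0,0)$. Therefore $s_+(Y)\le1/\|a\|\le N^{-N/2+o(N)}$.
\end{proof}

\subsection*{S3\quad Proofs of Theorems \ref{thm:main} and \ref{thm:mom}}

Transposition does not change $V$ or $s_+$. A fixed multiple of $X$ has bounded integer entries, and this scaling affects the estimates below only through constants.

\begin{proof}[Proof of Theorem \ref{thm:mom}]
For (ii), use $V\ge s_+^{-2}$ and Theorem \ref{thm:lower} with its parameter $\delta$ arbitrarily small. This gives
\[
\E V^\alpha\ge e^{-hkN}N^{(\alpha-1+\kappa-o(1))N}\ge N^{(\delta-o(1))N}.
\]

For (i), take $X$ to be $N\times m$, and at first assume only that $k\to\infty$. Let $D_j$ be the distance from column $j$ to the span of the other columns. Put $k'=\min(k+1,\lfloor c_0N/2\rfloor)$, so that $k/k'$ is bounded. After enlarging the span by independent vectors if necessary, (RV) gives
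\begin{equation}\label{eq:dist}
\Pp(D_j<t\sqrt{k'})\le(Ct)^{k'}+e^{-cN},\qquad t>0.
\end{equation}
With this value of $c$, let $\mathcal G$ be the event that $D_j\ge e^{-cN/(8\alpha)}$ for all $j$. Then $\Pp(\mathcal G^c)\le e^{-cN/2}$ for large $N$. On $\mathcal G$, the matrix has full column rank and $V=\sum_jD_j^{-2}$.

With probability tending to one, the span of the other columns has codimension $k+1$. So (HW) shows that $D_j^2/k\to1$ in probability. Integrating \eqref{eq:dist} gives
\[
\E\{(k/D_j^2)^{2\alpha};\mathcal G\}\le C+CN^{2\alpha}e^{-cN/2}.
\]
Hence $(k/D_j^2-1)1_{\mathcal G}\to0$ in $L^\alpha$. The columns are exchangeable, so Minkowski's inequality yields
\begin{equation}\label{eq:good}
\E(|kV/m-1|^\alpha;\mathcal G)\to0 .
\end{equation}

Now suppose that $hk\ge(\alpha+\delta)\log N$. By Theorem \ref{thm:upper}, $\Pp(s_+\le\varepsilon)\le C\varepsilon^{2\alpha+\delta}$ for all $\varepsilon\le\varepsilon_0:=e^{-2N/\log N}$. Since $kV/m\le Ns_+^{-2}$,
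\[
\E\{(kV/m)^\alpha;\mathcal G^c\}\le N^\alpha\big(\varepsilon_0^{-2\alpha}e^{-cN/2}+C\varepsilon_0^{\delta}\big)\to0 .
\]
Together with \eqref{eq:good}, this proves (i).
\end{proof}

Equation \eqref{eq:good} needs only $k\to\infty$, and it gives both assertions made in Section \ref{sec:disc}. Convergence in probability is immediate. For ridge regression, the variance factor $V_\lambda=\operatorname{trace}\{X^TX(X^TX+\lambda I)^{-2}\}$ satisfies
\[
V/(1+\lambda V)^2\le V_\lambda\le\min(V,N/\lambda).
\]
With $\lambda=N^{-2}$, it follows that $k\E V_\lambda/m\to1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (ii) follows from \eqref{eq:R}, \eqref{eq:floor} and Theorem \ref{thm:mom}(ii) with $\alpha=1$.

For (i), Theorem \ref{thm:mom}(i) gives $\E V=(1+o(1))m/(k-1)$. As $R_G\ge\sigma^2$, it remains to show that the last term in \eqref{eq:R} is $\|\beta\|^2(1-m/d)+o(1)$. If $d<n$, this term vanishes on $\mathcal G$ and is always at most $\|\beta\|^2$.

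If $d>n$, let $P_t$ project onto the orthogonal complement of the first $t$ rows, and let $x$ be the next row. When $P_t\beta\ne0$, put $u=P_t\beta/\|P_t\beta\|$. Then
\[
\|P_{t+1}\beta\|^2=\|P_t\beta\|^2(1-\gamma_t),\qquad \gamma_t=\frac{(u^Tx)^2}{\|P_tx\|^2}\in[0,1],
\]
with $\gamma_t=0$ if $P_tx=0$. Outside an event of probability at most $e^{-cN/2}$, the rank of $P_t$ is $j=d-t$. By (HW), $\|P_tx\|^2$ is then within $j^{2/3}$ of $j$, except with conditional probability $2\exp(-cj^{1/3})$. Also, $u^Tx$ has variance one and bounded fourth moment. The conditional mean of $\gamma_t$ is therefore $j^{-1}+O(j^{-4/3})$. Iterating,
\[
\E\|P_n\beta\|^2=\|\beta\|^2\prod_{j=k+1}^d\{1-j^{-1}+O(j^{-4/3})\}+o(1)=\|\beta\|^2\frac kd+o(1).\qedhere
\]
\end{proof}

\subsection*{S4\quad Proof of Proposition \ref{prop:baire}}

Let $q_0=i/j\in(0,1)$ be rational. Take a $j\times j$ circulant matrix of zeros and ones with $i$ ones in each row. Subtracting $q$ from every entry changes only the eigenvalue belonging to the vector of ones, which becomes $i-qj$. So the rank is constant for $q\ne q_0$ and drops by one at $q_0$.

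For any $n,d\ge j$, repeating rows and columns gives an $n\times d$ matrix with the same property. For $q\ne q_0$, its smallest nonzero singular value is at most $|q-q_0|\sqrt{nd}$. Near $q_0$, the probability of this pattern and the standard deviation of the entries are both bounded away from zero. Thus, for fixed $n$ and $d$, we have $\E V\to\infty$ as $q\to q_0$ with $q\ne q_0$.

For each $l_0$, the set of $q$ with $\E V>\omega_l$ for some $l\ge l_0$ therefore contains a punctured neighbourhood of every rational in $(0,1)$. Its interior is open and dense. By Baire's theorem, the intersection of these interiors over $l_0$ is dense. \qed

\section*{References}
\small
\begin{description}
\setlength{\itemsep}{0pt}
\item Alon, N. and Vu, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A} 79, 133--160.
\item Belkin, M., Hsu, D., Ma, S. and Mandal, S. (2019). Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{Proc. Natl. Acad. Sci.} 116, 15849--15854.
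\item Belkin, M., Hsu, D. and Xu, J. (2020). Two models of double descent for weak features. \emph{SIAM J. Math. Data Sci.} 2, 1167--1180.
\item Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? \emph{J. Amer. Statist. Assoc.} 78, 131--136.
\item Eisenbrand, F. and Shmonin, G. (2006). Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.} 34, 564--568.
\item Erd\H{o}s, P. and R\'enyi, A. (1965). Probabilistic methods in group theory. \emph{J. Analyse Math.} 14, 127--138.
\item Gong, S. (2026). The Spielman--Teng bound with the optimal exponential rate. arXiv:2612.05941.
\item Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.} 50, 949--986.
\item Holzm\"uller, D. (2021). On the universality of the double descent peak in ridgeless regression. \emph{International Conference on Learning Representations}.
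\item Hu, X., Song, Z. and Wu, X. (2026). Sharp singularity asymptotics for discrete random matrices. arXiv:2609.39463.
\item Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2157--2178.
\item Nguyen, H. H. and Wood, M. M. (2022). Random integral matrices: universality of surjectivity and the cokernel. \emph{Invent. Math.} 228, 1--76.
\item Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62, 1707--1739.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.
\item Shah, R. (2022). Determinants of binary matrices achieve every integral value in $\Omega(2^n/n)$. \emph{Linear Algebra Appl.} 645, 229--236.
\item Tao, T. and Vu, V. (2008). Random matrices: the circular law. \emph{Commun. Contemp. Math.} 10, 261--307.
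\item Tao, T. and Vu, V. (2009). Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Ann. of Math.} 169, 595--632.
\item Tikhomirov, K. (2020). Singularity of random Bernoulli matrices. \emph{Ann. of Math.} 191, 593--634.
\item Ullah, I. and Welsh, A. H. (2024). On the effect of noise on fitting linear regression models. arXiv:2408.07914.
\item Vu, V. H. (2021). Recent progress in combinatorial random matrix theory. \emph{Probab. Surv.} 18, 179--200.
\end{description}

\end{document}
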